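# TEMPORAL QUANTIZATION FOR DIFFUSION MODELS WITH SHARP ERROR CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantized diffusion sampler injects bias and rounding noise at every step. The existing certificate for its terminal error adds the two effects together and has no matching lower bound. We determine the best certificate that the same information supports, up to lower-order terms. Our radius is the value of an explicit control problem. It never exceeds the existing radius, can be smaller by a factor approaching $\sqrt2$, and fails with probability at most $\delta$. Conversely, for every dimension, horizon and sequence of constants, some admissible sampler reaches it with probability at least $c\,\delta/\log^4(e/\delta)$, where $c>0$ is universal. The certificate extends to states split into interacting blocks, where the gain can be of order $\sqrt d$. There it is optimal within a factor $1-3/\sqrt{n_*}$, where $n_*$ is the smallest effective rank of the noise. We also certify policies that choose their quantization actions online.

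## 1 INTRODUCTION

A diffusion model produces one sample through many calls to a large denoiser (Ho et al., 2020). Quantization makes each call cheaper (Li et al., 2023), and temporal quantization lets the precision depend on the step (He et al., 2023; Lewandowski et al., 2026). Comparing schedules requires a bound on how far the quantized output can move from the full-precision one.

Anonymous (2026, Theorem 4.2) gives such a bound for nonlinear Lipschitz samplers. With probability at least $1-\delta$, the terminal error is at most

$$r_N=D_N+\sqrt{T_N}+\sqrt{2V_N\log(1/\delta)},\tag{1}$$

where $D_N$, $T_N$ and $V_N$ accumulate the bias, the trace of the noise proxy and its largest eigenvalue.

This sum treats bias and noise as if they were always aligned. However, fresh high-dimensional noise is nearly orthogonal to the current error, while a later bias can align with all earlier noise. The order of the steps therefore matters in a way that (1) does not record. We ask: *What is the smallest radius that the stepwise constants can certify?*

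Our contributions are the following.

- **A smaller certified bound.** Theorem 4.1 gives a radius $\mathcal R_N\le r_N$ that improves the leading term of (1). It also allows a matrix of gains between blocks in place of one Lipschitz constant.
- **Optimality for every schedule.** Theorem 4.2 constructs, for any given constants, a sampler that nearly attains $\mathcal R_N$. The loss does not grow with the horizon or the dimension.
- **Certification of online policies.** For one block, Theorem 4.3 computes $\mathcal R_N$ by a forward recursion and bisection. The recursion still gives a certificate when all the constants depend on the past.

## 2 Related Works

### 2.1 Quantization of Diffusion Models

Liu et al. (2026a) propagate quantization error through a linearized denoiser, and Lewandowski et al. (2026) use an additive error model. The closest work is Anonymous (2026). We use its model of a temporal quantized diffusion model (TQDiff), its decoupling inequality and its projection argument.

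### 2.2 Concentration of Nonlinear Stochastic Systems

For Lipschitz systems with unbiased noise and an isotropic proxy, Liu et al. (2026b;c) certify the squared radius

$$\frac{V_N}{\varepsilon^2}\Big(d\log\frac1{1-\varepsilon^2}+2\log\frac1\delta\Big),\qquad 0<\varepsilon<1.\tag{2}$$

They account for bounded inputs by adding a deterministic reachable set. Without bias and with isotropic proxies, our radius equals (2) at the best $\varepsilon$. The improvement concerns the interaction of bias, noise of varying rank, and blocks. Adu et al. (2026) treat multiplicative noise, which we do not study, and identify the correct power of $\log(1/\delta)$.

Time-uniform bounds are also known for vector martingales (Chugg et al., 2023; Janz, 2026) and iterative algorithms (Chandak, 2026; Bonnerjee & Ramdas, 2026), including algorithms with predictable bias (Li et al., 2026). To our knowledge, none of these works identifies the worst-case radius for a given sequence of gains, biases and proxies.

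### 2.3 Proof Techniques

Conditioning on the failure event is an idea of Marton (1986). Djellout et al. (2004) developed the associated transport inequalities for random dynamical systems. Comparison through a vector of norms goes back to Bellman (1962). Our lower bound uses a reverse Chernoff inequality for log-concave laws of the kind proved by Brazitikos & Chasapis (2024). Our online bound uses the method of mixtures (Robbins, 1970).

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

The full-precision and quantized samplers in $\mathbb R^d$ are

$$x_{k+1}=F_k(x_k),\qquad X_{k+1}=F_k(X_k)+b_k+\xi_k,\qquad X_0=x_0,\qquad 0\le k<N.$$

Both are adapted to a filtration $(\mathcal F_k)$. The prompt and the shared sampling noise are $\mathcal F_0$-measurable. The bias $b_k$ is $\mathcal F_k$-measurable, and $\xi_k$ is conditionally centered. The error $E_k=X_k-x_k$ obeys

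$$E_{k+1}=Y_k+\xi_k,\qquad Y_k:=F_k(X_k)-F_k(x_k)+b_k.$$

Split $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_B}$ into orthogonal blocks, for example frequency bands. Write $[x]=(\|x^1\|,\dots,\|x^B\|)$. Inequalities between vectors are coordinatewise.

**Assumption 3.1 (Block Lipschitz Dynamics).** *There are entrywise nonnegative $B\times B$ matrices $\rho_k$ such that $[F_k(X_k)-F_k(x_k)]\le\rho_k[E_k]$ almost surely. When $B=1$, we take $\rho_k>0$.*

**Assumption 3.2 (Bounded Bias and Sub-Gaussian Noise).** *Almost surely, $[b_k]\le\beta_k$. There is an $\mathcal F_k$-measurable matrix $\Sigma_k=\operatorname{diag}(\Sigma_k^1,\dots,\Sigma_k^B)\succeq0$ such that, for all $\eta\in\mathbb R^d$,*

$$\mathbb E[e^{\langle\eta,\xi_k\rangle}\mid\mathcal F_k]\le e^{\eta^\top\Sigma_k\eta/2},\qquad \operatorname{tr}\Sigma_k^i\le(\tau_k^i)^2,\qquad\lambda_{\max}(\Sigma_k^i)\le\ell_k^i.$$

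The constants $\rho_k,\beta_k,\tau_k,\ell_k$ are deterministic unless stated otherwise. After decreasing $\tau_k^i$ or $\ell_k^i$ if necessary, we may write

$$(\tau_k^i)^2=n_k^i\ell_k^i,\qquad 1\le n_k^i\le d_i.$$

We call the real number $n_k^i$ the *effective rank*.

The case $B=1$ is the setting of (1). There $D_0=T_0=V_0=0$ and

$$D_{k+1}=\rho_kD_k+\beta_k,\qquad T_{k+1}=\rho_k^2T_k+\tau_k^2,\qquad V_{k+1}=\rho_k^2V_k+\ell_k.$$

Anonymous (2026) also permits a random bias bound, which Theorem 4.1(c) covers.

### 3.2 Mathematical Preliminaries: $L_2$-MGF

The $L_2$ moment generating function of a vector $Z$ is $\mathbb Ee^{s\|Z\|^2}$. Appendix B bounds it over one step. Its convex conjugate involves the function

$$\varphi(\kappa):=\kappa-\log(1+\kappa),\qquad\kappa\ge0.$$

Multiplying the variance of $n$ standard Gaussian coordinates by $1+\kappa$ costs $n\varphi(\kappa)/2$ in relative entropy. Shifting one coordinate by $\mu$ costs $\mu^2/2$.

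## 4 Method

### 4.1 High-probability Bound on Quantization Error

We distribute a budget $t$ over mean shifts $\mu_k^i\ge0$ and variance inflations $\kappa_k^i\ge0$. These *controls* define a path with $z_0=0$ and

$$z_{k+1}^i=\sqrt{\Big((\rho_kz_k+\beta_k)^i+\sqrt{\ell_k^i}\,\mu_k^i\Big)^2+(1+\kappa_k^i)\,n_k^i\ell_k^i}.\tag{3}$$

The cost of the controls and the resulting radius are

$$J=\frac12\sum_{k,i}\Big((\mu_k^i)^2+n_k^i\varphi(\kappa_k^i)\Big),\qquad \mathcal R_N(t):=\max\{\|z_N\|:J\le t\}.\tag{4}$$

The maximum exists by compactness. For a closed form, set $M_0=0$, $V_0=0$ and

$$M_{k+1}^i=\sqrt{\big((\rho_kM_k+\beta_k)^i\big)^2+(\tau_k^i)^2},\qquad V_{k+1}=\rho_kV_k\rho_k^\top+\operatorname{diag}(\ell_k).\tag{5}$$

**Theorem 4.1 (High-probability Bound).** *Suppose that Assumptions 3.1 and 3.2 hold. Let $\delta\in(0,1)$ and $t=\log(1/\delta)$.*

*(a) Every event $A$ with $\mathbb P(A)\ge\delta$ satisfies $\mathbb E[\|E_N\|^2\mid A]\le\mathcal R_N(t)^2$. In particular,*

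$$\mathbb P\big(\|E_N\|\le\mathcal R_N(t)\big)\ge1-\delta.$$

*(b) We have $\|M_N\|\le\mathcal R_N(t)\le\|M_N\|+\sqrt{2t\,\lambda_{\max}(V_N)}$. When $B=1$,*

$$r_N/\sqrt2\ \le\ \mathcal R_N(t)\ \le\ M_N+\sqrt{2V_Nt}\ \le\ r_N.$$

*(c) Let $B=1$, and weaken the bias condition to $\|b_k\|\le\beta_k+\gamma_k$ with $\mathcal F_k$-measurable $\gamma_k\ge0$. Put $G_0=0$ and $G_{k+1}=\rho_kG_k+\gamma_k$. Then $\|E_N\|\le\mathcal R_N(t)+G_N$ with probability at least $1-\delta$.*

Taking $\beta_k=0$ in (c) and applying (b) recovers (1) with random bias bounds.

*Sketch of Proof.* Appendix C contains the details. Part (a) has three steps.

- We follow the root mean square of each block conditionally on $A$. Minkowski's inequality carries it through the dynamics and the bias.
- We represent any growth beyond the nominal noise level by controls $(\mu,\kappa)$.
- We tune the $L_2$-MGF of each step and block to these controls. Jensen's inequality then shows that their total cost is at most $\log(1/\mathbb P(A))$.

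### 4.2 Optimality of the Certified Bound

Fix any constants as in Section 3.1, with some $\ell_k^i>0$. Let $e^i$ be the first coordinate vector of block $i$. The *folded sampler* has $F_0\equiv0$ and

$$F_k(x)^i=(\rho_k[x])^i\,e^i\quad(k\ge1),\qquad b_k^i=\beta_k^ie^i.$$

Its noises $\xi_k^i$ are independent. The first $\lfloor n_k^i\rfloor$ coordinates of $\xi_k^i$ are independent $\mathcal N(0,\ell_k^i)$ variables, and the others vanish. Since $[F_k(x)-F_k(y)]\le\rho_k[x-y]$ for all $x,y$, both assumptions hold.

**Theorem 4.2 (Matching Lower Bounds).** *Let $t=\log(1/\delta)$. For the folded sampler, let $q(\delta)$ be the least $r$ with $\mathbb P(\|E_N\|\le r)\ge1-\delta$.*

*(a) Let $n_*=\min\{n_k^i:\ell_k^i>0\}$. For every $B$ and every $\delta<1/e$,*

$$q(\delta)\ge\big(1-3/\sqrt{n_*}\big)\,\mathcal R_N(t).$$

*(b) If $B=1$, then for every $\delta\in(0,1)$,*

$$\mathbb P\big(\|E_N\|\ge\mathcal R_N(t)\big)\ge\frac{\delta}{(11(t+9))^4}.$$

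*(c) If $B=1$ and $\delta\le1/2$, then for a universal constant $C$,*

$$q(\delta)\ge\mathcal R_N(t)-C\sqrt{V_N}\,\frac{\log(2+t)}{\sqrt t}.$$

Any certificate that uses only the stated constants must be at least $q(\delta)$. Parts (b) and (c) need no condition on the ranks. The gap in (c) is of lower order than even the tail term of (1).

*Sketch of Proof.* Appendix E contains the details.

- The folded error dominates an affine function of independent Gaussian and chi variables. This function is log-concave, so a change of measure bounds its tail from below.
- The change of measure reproduces (3), except that it loses at most three noise dimensions per step and block.
- For $B=1$, an extra budget of $O(\log(2+t))$ compensates for all the lost dimensions, however many steps there are.

Bounded noise does not allow a smaller certificate. Replace each Gaussian coordinate by a normalized sum of independent signs. The proxies remain valid, the trajectories stay bounded, and the terminal error converges in law to the folded error as the number of signs grows.

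### 4.3 Temporal Quantization Policies with Error Certification

Let $B=1$ and $\ell_0>0$. A fixed initial run of noiseless steps can be absorbed into $\beta_0$. For $\theta>0$, set $m_0=K_0=0$ and $v_0=\theta$, and iterate

$$\begin{aligned}
&h_k=\rho_km_k+\beta_k,\qquad v_k=\frac{\rho_kh_kw_k}{m_k}\ \ (k\ge1),\qquad \kappa_k=\frac{\ell_k}{v_k},\qquad w_{k+1}=v_k+\ell_k,\\
&m_{k+1}=\sqrt{(1+\kappa_k)^2h_k^2+(1+\kappa_k)\tau_k^2},\qquad K_{k+1}=K_k+\frac12\Big(\frac{\ell_kh_k^2}{v_k^2}+n_k\varphi(\kappa_k)\Big).
\end{aligned}\tag{6}$$

**Theorem 4.3 (Forward Computation and Online Certification).** *For $k\ge1$, the map $\theta\mapsto K_k(\theta)$ is a decreasing bijection of $(0,\infty)$, and*

$$\mathcal R_k(K_k(\theta))=m_k(\theta).$$

*Now allow $\rho_k,\beta_k,\tau_k,\ell_k$ in Assumptions 3.1 and 3.2 to be $\mathcal F_k$-measurable, and run (6) on their realized values. With $t=\log(1/\delta)$, each of the following statements holds with probability at least $1-\delta$.*

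*(a) For a value of $\theta$ fixed in advance, $\|E_k\|^2\le m_k^2+2w_k(t-K_k)$ for all $k\ge1$.*

*(b) We have $\|E_k\|\le\mathcal R_k(K_k(\theta))$ simultaneously for all $k\ge1$ and $\theta>0$ such that $K_k(\theta)\ge1$ and*

$$K_k(\theta)\ge t+\log\big(4eK_k(\theta)\big)+2\log\big(2+|\log(\theta/\ell_0)|\big).$$

The proof is in Appendix D.

**Offline planning.** Bisection on $K_N(\theta)=t$ computes $\mathcal R_N(t)$ with $O(N)$ operations per trial. For this $\theta$, part (a) certifies the whole trajectory with terminal radius exactly $\mathcal R_N(t)$. A planner can also minimize $M_N+\sqrt{2V_Nt}$. Its state $(M_k,V_k)$ evolves monotonically, so the dominance pruning of Anonymous (2026) applies with one fewer coordinate.

**Online policies.** The proof of (1) tunes a parameter to $T_N$ and $V_N$, which must therefore be known in advance. Part (b) lets a policy inspect $X_k$ before choosing each action. It certifies the radius of the realized schedule, at the displayed logarithmic increase in the budget.

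## 5 Examples

The following examples evaluate the formulas. They are not measurements on trained models. We take $d=16384$ and $\delta=0.05$.

**Order of bias and noise.** Take two steps with $\rho_k=1$. One has $\beta=1$ and no noise. The other has no bias, $\tau=1$ and $\ell=1/d$. Theorems 4.1(b) and 4.2(a) give the following values.

| Order | Bound (1) | Our closed form | No certificate below |
|---|---|---|---|
| Bias, then noise | 2.02 | 1.44 | 1.38 |
| Noise, then bias | 2.02 | 2.02 | 1.95 |

Thus (1) assigns the same radius to schedules with quite different worst cases. For the first schedule, the probability of exceeding $r_N$ is at most $\exp(-d(2-\sqrt2)^2/2)<e^{-2800}$, whereas (1) certifies $0.05$.

**Long homogeneous schedules.** For constant parameters with $\rho<1$, the fixed point of (5) is

$$M_\infty=\frac{\rho D_\infty}{1+\rho}+\sqrt{\frac{D_\infty^2}{(1+\rho)^2}+T_\infty}.$$

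If $D_\infty=T_\infty=1$, this is below $1.62$ for every such $\rho$. The corresponding part of (1) equals $2$.

**One expanding direction.** Take $d_1=1$, $d_2=d-1$, $\rho_k=\operatorname{diag}(2,\frac12)$, no bias, and $\Sigma_k=\ell I$. Put $V=\ell(4^N-1)/3$ and suppose $4^N\ge d$. With a single Lipschitz constant, (1) equals $\sqrt{dV}+\sqrt{2Vt}$. Theorem 4.1 gives at most $\sqrt{5V}+\sqrt{2Vt}$, which is more than 27 times smaller. This gain comes from the block information. Theorem 4.2(a) shows that, for noise of high rank, (4) uses such information fully under any coupling between blocks.

## 6 Conclusion

We identified the optimal certified radius for a TQDiff up to lower-order terms, uniformly over schedules, and extended certification to block gains and online policies. We did not determine the exact polylogarithmic factor in Theorem 4.2(b), and the block lower bound is informative only for noise of sufficiently high rank. As with (1), a deployed certificate is only as reliable as the constants supplied to it.

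## A Notations in Theoretical Analysis

Norms are Euclidean, $(x)_+=\max(x,0)$, and $\mathrm{KL}$ is relative entropy. We omit the indices $k,i$ in calculations that concern one step and block. We use four standard facts.

- **Ville's inequality.** A nonnegative supermartingale starting at $1$ reaches $1/\delta$ with probability at most $\delta$.
- **The entropy inequality.** For $f\ge0$, we have $\mathbb E_{\mathbb Q}f\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^f$.
- **Log-concavity** (Prékopa, 1973). Convolutions of log-concave densities are log-concave, and a log-concave density on $\mathbb R$ has a log-concave survival function.
- **Gaussian concentration** (Ledoux, 2001). If $f$ is an $L$-Lipschitz function of a standard Gaussian vector and $\mathbb P(f\le q)\ge\frac12$, then $\mathbb P(f\ge q+u)\le e^{-u^2/(2L^2)}$ for $u\ge0$.

## B Decoupling Property of $L_2$-MGF

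The following lemma is a block form of Lemma B.1 of Anonymous (2026), which builds on Hsu et al. (2012). We keep the logarithm that is linearized there.

**Lemma B.1.** *For $\mathcal F_k$-measurable $v^i\in(0,\infty]$,*

$$\mathbb E\Big[\exp\sum_i\frac{\|E_{k+1}^i\|^2}{2(v^i+\ell_k^i)}\,\Big|\,\mathcal F_k\Big]\le\exp\sum_i\Big(\frac{\|Y_k^i\|^2}{2v^i}+\frac{n_k^i}2\log\Big(1+\frac{\ell_k^i}{v^i}\Big)\Big).$$

*This remains true when the constants are $\mathcal F_k$-measurable.*

*Proof.* Work under a regular conditional law. By rational approximation and Fatou's lemma, the sub-Gaussian inequality holds for all $\eta$ simultaneously.

In each block, put $s=1/(v+\ell)$ and write $e^{s\|e\|^2/2}=\mathbb E_ge^{\sqrt s\langle g,e\rangle}$ with an independent standard Gaussian vector $g$. Integrate first over $\xi_k$ and then over these vectors. As $\Sigma_k$ is block diagonal, the result is at most the product over blocks of

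$$\det(I-s\Sigma)^{-1/2}\exp\Big(\frac s2Y^\top(I-s\Sigma)^{-1}Y\Big).$$

The exponent is at most $\|Y\|^2/(2v)$, because $s/(1-s\ell)=1/v$. If $\ell=0$, the determinant is $1$. Otherwise, convexity gives $-\log(1-s\lambda)\le(\lambda/\ell)\log(1+\ell/v)$ for each eigenvalue $\lambda$ of $\Sigma$. Summing over the eigenvalues finishes the proof. □

We also need an identity. Given $h\ge0$ and $v>0$, put $\kappa=\ell/v$ and $\mu=\sqrt\ell\,h/v$. Then $h+\sqrt\ell\mu=(1+\kappa)h$, and

$$\frac{(1+\kappa)^2h^2+(1+\kappa)n\ell}{2(v+\ell)}-\frac{h^2}{2v}-\frac n2\log(1+\kappa)=\frac{\mu^2+n\varphi(\kappa)}2.\tag{7}$$

## C Proof of Theorem 4.1

**Part (a).** Define the deterministic numbers

$$\zeta_k^i=\mathbb E\big[\|E_k^i\|^2\mid A\big]^{1/2},\qquad h_k^i=\mathbb E\big[\|Y_k^i\|^2\mid A\big]^{1/2}.$$

They are finite by induction, since each $\xi_k$ has a finite second moment. From $[Y_k]\le\rho_k[E_k]+\beta_k$ and Minkowski's inequality, we get $h_k\le\rho_k\zeta_k+\beta_k$.

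Choose $v_k^i$ as follows. If $(\zeta_{k+1}^i)^2\le(h_k^i)^2+n_k^i\ell_k^i$, take $v=\infty$ and $\mu=\kappa=0$. This case always applies when $\ell_k^i=0$. Otherwise, take the $\kappa>0$ that solves

$$(\zeta_{k+1}^i)^2=(1+\kappa)^2h^2+(1+\kappa)n\ell,$$

and set $v=\ell/\kappa$ and $\mu=\sqrt\ell\,h/v$. In both cases,

$$(\zeta_{k+1}^i)^2\le(h+\sqrt\ell\mu)^2+(1+\kappa)n\ell.$$

By induction, $\zeta_k\le z_k$, where $z$ is the path (3) of these controls.

It remains to bound their cost $J$. Let

$$S=\sum_{k,i}\Big(\frac{\|E_{k+1}^i\|^2}{2(v_k^i+\ell_k^i)}-\frac{\|Y_k^i\|^2}{2v_k^i}-\frac{n_k^i}2\log(1+\kappa_k^i)\Big).$$

Lemma B.1 and the tower property give $\mathbb Ee^S\le1$. Identity (7) gives $\mathbb E[S\mid A]=J$. By Jensen's inequality, $\mathbb P(A)e^J\le\mathbb E[e^S\mathbf 1_A]\le1$. Hence $J\le t$ and $\|\zeta_N\|\le\mathcal R_N(t)$.

If the event $\{\|E_N\|>\mathcal R_N(t)\}$ had probability at least $\delta$, taking it as $A$ would contradict this bound.

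**Part (b).** Zero controls give the path $M$, and every path satisfies $z_k\ge M_k$. Put $u_k^i=((\mu_k^i)^2+n_k^i\varphi(\kappa_k^i))^{1/2}$. Applying $\log y\le y-1$ at $y=\sqrt{1+\kappa}$ shows that $(\sqrt{1+\kappa}-1)^2\le\varphi(\kappa)$. The triangle inequality in $\mathbb R^2$ therefore gives

$$0\le z_{k+1}-M_{k+1}\le\rho_k(z_k-M_k)+\operatorname{diag}(\ell_k)^{1/2}u_k.$$

Unrolling yields $0\le z_N-M_N\le Uu$, where the matrix $U$ satisfies $UU^\top=V_N$ and $\|u\|^2\le2t$. This proves the first claim.

Let $B=1$. Induction gives $M_k\le D_k+\sqrt{T_k}$, because

$$\sqrt{(D_{k+1}+\rho_k\sqrt{T_k})^2+\tau_k^2}\le D_{k+1}+\sqrt{T_{k+1}}.$$

For the lower estimate, take $\kappa=0$, and define $y_0=0$ and $y_{k+1}=\rho_ky_k+\beta_k+\sqrt{\ell_k}\mu_k$. Expanding the square in (3) shows inductively that $z_k^2\ge y_k^2+T_k$. The best shifts of cost $t$ give $y_N=D_N+\sqrt{2V_Nt}$, so $z_N\ge r_N/\sqrt2$.

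**Part (c).** We use the projection from Lemma C.1 of Anonymous (2026). Let $P_0=0$, and let $P_{k+1}$ be the projection of $Y_k$ onto the centered ball of radius $G_{k+1}$. Then $E_k'=E_k-P_k$ satisfies $E_{k+1}'=Y_k'+\xi_k$, where $Y_k'$ is $\mathcal F_k$-measurable and

$$\|Y_k'\|=(\|Y_k\|-G_{k+1})_+\le\rho_k\|E_k'\|+\beta_k.$$

Part (a) used only this recursion, this inequality and the noise condition. It therefore applies to $E'$, and $\|E_N\|\le\|E_N'\|+G_N$. □

For the lower bounds, we also record how the radius changes with the budget.

**Lemma C.1.** *For $t>0$ and $0\le\Delta\le t$, we have $\mathcal R_N(t)-\mathcal R_N(t-\Delta)\le\Delta\sqrt{2\lambda_{\max}(V_N)/t}$.*

*Proof.* Let $(\mu,\kappa)$ be optimal for $t$, with path $z$, and put $\alpha=1-\Delta/t$. By convexity of $\varphi$, the controls $(\sqrt\alpha\mu,\alpha\kappa)$ cost at most $\alpha t$. We claim that their path satisfies $\tilde z_k^2\ge\alpha z_k^2+(1-\alpha)M_k^2$ coordinatewise.

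Assume this at step $k$. Minkowski's inequality on two points with weights $\alpha$ and $1-\alpha$ gives, coordinatewise,

$$\sqrt{\alpha(\rho z+\beta+\sqrt\ell\mu)^2+(1-\alpha)(\rho M+\beta)^2}\le\rho\tilde z+\beta+\sqrt{\alpha\ell}\,\mu.$$

Together with $1+\alpha\kappa=\alpha(1+\kappa)+(1-\alpha)$, this proves the claim at step $k+1$. Hence $\mathcal R_N(\alpha t)\ge\alpha\mathcal R_N(t)+(1-\alpha)\|M_N\|$. Now apply Theorem 4.1(b). □

## D Proof of Theorem 4.3

**Normalization.** Put $\Gamma_1=1$ and $\Gamma_{k+1}=\rho_k\Gamma_k$ for $k\ge1$. Divide $E_k,z_k,m_k$ by $\Gamma_k$, and $w_k,V_k$ by $\Gamma_k^2$. Divide $Y_k,\xi_k,\beta_k,h_k$ by $\Gamma_{k+1}$, and $\ell_k,v_k$ by $\Gamma_{k+1}^2$. This preserves $\theta,n_k,\kappa_k,K_k$, and $\Gamma_{k+1}$ is $\mathcal F_k$-measurable. The value of $\rho_0$ is irrelevant, so we may assume $\rho_k\equiv1$.

Define $\lambda_0=\beta_0/\theta$ and $\lambda_k=m_k/w_k$ for $k\ge1$, so that $\lambda_k=h_k/v_k$ for all $k<N$. With $\epsilon_k=\ell_k/(v_k(v_k+\ell_k))$, recursion (6) gives

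$$\lambda_{k+1}^2=\lambda_k^2+n_k\epsilon_k,\qquad v_{k+1}=v_k+\ell_k+\frac{\beta_{k+1}}{\lambda_{k+1}},\qquad 2K_k=\sum_{j<k}\big(\ell_j\lambda_j^2+n_j\varphi(\kappa_j)\big).\tag{8}$$

**Dependence on $\theta$.** Replace $\theta$ by $a\theta$ with $a>1$. Induction in (8) shows that each $v_k$ is multiplied by a factor in $[1,a]$, and each $\lambda_k$ by a factor in $[1/a,1]$. The function $\varphi$ is increasing, while $\varphi(x)/x^2=\int_0^1s(1+sx)^{-1}ds$ is decreasing. Thus

$$a^{-2}K_k(\theta)\le K_k(a\theta)<K_k(\theta),\qquad k\ge1.\tag{9}$$

As $\theta\to0$, we have $2K_k\ge\varphi(\ell_0/\theta)\to\infty$. As $\theta\to\infty$, the bound $v_j\ge\theta$ gives $K_k\to0$. By continuity, $K_k$ is a decreasing bijection of $(0,\infty)$.

**Optimality of the recursion.** For $k\ge1$ and $z\ge0$,

$$\frac{(z+\beta_k)^2-h_k^2}{2v_k}\le\frac{z^2-m_k^2}{2w_k}.\tag{10}$$

Indeed, the left side equals $\lambda_k(z-m_k)+(z-m_k)^2/(2v_k)$. The right side is the same expression with $w_k$ in place of $v_k$, and $w_k\le v_k$.

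Take arbitrary controls $(\mu',\kappa')$ with path $z$. The Cauchy–Schwarz inequality, and $\log y\le y-1$ at $y=(1+\kappa')/(1+\kappa)$, give respectively

$$\frac{(z+\beta+\sqrt\ell\mu')^2}{v+\ell}\le\frac{(z+\beta)^2}v+\mu'^2,\qquad\frac{(1+\kappa')\ell}{v+\ell}\le\varphi(\kappa')+\log(1+\kappa).$$

Combining these with (7), we obtain

$$\frac{z_{k+1}^2-m_{k+1}^2}{2w_{k+1}}+K_{k+1}-K_k\le\frac{(z_k+\beta_k)^2-h_k^2}{2v_k}+\frac{\mu_k'^2+n_k\varphi(\kappa_k')}2.$$

The first term on the right vanishes at $k=0$. Summing and using (10) gives

$$\mathcal R_k(s)^2\le m_k^2+2w_k(s-K_k)\qquad\text{for all }s\ge0.\tag{11}$$

The controls $(\sqrt{\ell_j}\lambda_j,\kappa_j)_{j<k}$ have path $m$ and cost $K_k$. Hence $\mathcal R_k(K_k)=m_k$. All of this holds pathwise when the constants are random.

**Part (a).** Put $\mathcal M_0=1$ and

$$\mathcal M_k(\theta)=\exp\Big(\frac{\|E_k\|^2-m_k^2}{2w_k}+K_k\Big),\qquad k\ge1.$$

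The quantities $v_k,m_{k+1},w_{k+1},K_{k+1}$ are $\mathcal F_k$-measurable. Lemma B.1 and (7) yield

$$\mathbb E[\mathcal M_{k+1}\mid\mathcal F_k]\le\exp\Big(\frac{\|Y_k\|^2-h_k^2}{2v_k}+K_k\Big)\le\mathcal M_k.$$

The last step uses $\|Y_0\|\le h_0$ for $k=0$ and (10) for $k\ge1$. Ville's inequality proves (a).

**Part (b).** The mixture

$$\overline{\mathcal M}_k=\int_{\mathbb R}\mathcal M_k(\ell_0e^y)\,\frac{dy}{2(1+|y|)^2}$$

is a nonnegative supermartingale starting at $1$. Suppose that $\|E_k\|>m_k(\theta)$ for a pair $(k,\theta)$ as in (b). Write $K=K_k(\theta)$ and $y_0=\log(\theta/\ell_0)$.

For $y\in[y_0,y_0+1/(2K)]$, inequality (9) gives $K-1\le K_k(\ell_0e^y)\le K$. Since $\mathcal R_k$ is nondecreasing, we also have $m_k(\ell_0e^y)\le m_k(\theta)<\|E_k\|$. Therefore

$$\overline{\mathcal M}_k\ge\frac{e^{K-1}}{4K(2+|y_0|)^2}\ge e^t.$$

By Ville's inequality, the probability that this ever happens is at most $\delta$. □

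## E Proof of Theorem 4.2

Let $\mathcal R_N^-$ be the radius (4) with every $n=n_k^i$ replaced by $n^-=(n-3)_+$, in both the path and the cost. Where $n^-=0$, we set $\kappa=0$.

### E.1 A Lower Bound That Loses Three Dimensions

The first lemma is an entropy form of the reverse Chernoff inequality for log-concave laws; compare Brazitikos & Chasapis (2024).

**Lemma E.1.** *Let $W$ have a log-concave density under $\mathbb P$, and let $s>1$. If $W$ is $\mathbb Q$-integrable and $\mathrm{KL}(\mathbb Q\|\mathbb P)\le s-1-\log s$, then $\mathbb P(W\ge\mathbb E_{\mathbb Q}W)\ge e^{-s}$.*

*Proof.* The function $H(r)=-\log\mathbb P(W\ge r)$ is convex, and $H(W)$ is standard exponential under $\mathbb P$. The entropy inequality gives

$$(1-1/s)\,\mathbb E_{\mathbb Q}H(W)\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log s\le s-1.$$

Jensen's inequality now yields $H(\mathbb E_{\mathbb Q}W)\le s$. □

**Lemma E.2.** *For $s>1$, the folded sampler satisfies $\mathbb P\big(\|E_N\|\ge\mathcal R_N^-(s-1-\log s)\big)\ge e^{-s}$.*

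*Proof.* The vector $Z_k=[E_k]$ obeys

$$Z_{k+1}^i=\Big\|\Big((\rho_kZ_k+\beta_k)^i+\sqrt{\ell_k^i}\,g_k^i,\ \sqrt{\ell_k^i}\,\chi_k^i\Big)\Big\|.$$

Here $g_k^i$ is standard Gaussian, and $\chi_k^i$ is a chi variable with $j=\lfloor n_k^i\rfloor-1$ degrees of freedom, equal to zero if $j=0$. All these variables are independent.

Let $(\mu,\kappa)$ be optimal for $\mathcal R_N^-(s-1-\log s)$, with path $z$. We may assume $z_N\ne0$. Let $o_k^i\in\mathbb R_+^2$ be the unit vector in the direction of

$$\Big((\rho_kz_k+\beta_k)^i+\sqrt\ell\mu,\ \sqrt{(1+\kappa)n^-\ell}\Big),$$

with $o_k^i=(1,0)$ if this vector vanishes. Define $W_0=0$ and

$$W_{k+1}^i=\Big\langle o_k^i,\Big((\rho_kW_k+\beta_k)^i+\sqrt\ell\,g,\ \sqrt\ell\,\chi\Big)\Big\rangle.$$

All coefficients are nonnegative, so induction gives $W_k\le Z_k$. Hence $W:=\langle z_N,W_N\rangle/\|z_N\|\le\|E_N\|$. As an affine function of independent log-concave variables, $W$ is either constant or has a log-concave density.

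We now construct a product law $\mathbb Q$. Shift each $g$ by $\mu$, at entropy cost $\mu^2/2$. For each $\chi$, put $\bar\chi=\mathbb E\chi$ and $y=\sqrt{(1+\kappa)n^-}$. If $y\le\bar\chi$, leave $\chi$ unchanged. Otherwise, shift it by $c=y-\bar\chi$.

In the second case $n^->0$, so $j\ge2$ and $j-1\ge n^-$. The density of $\chi$ is proportional to $r^{j-1}e^{-r^2/2}$ on $r>0$. Integration by parts gives $\bar\chi=(j-1)\mathbb E\chi^{-1}\ge(j-1)/\bar\chi$, so $\bar\chi\ge\sqrt{n^-}$. Since $r\mapsto\log(1+c/r)$ is convex, the entropy cost of the shift is

$$\begin{aligned}
c\bar\chi+\frac{c^2}2-(j-1)\,\mathbb E\log\Big(1+\frac c\chi\Big)&\le\int_{\bar\chi}^y\Big(r-\frac{j-1}r\Big)dr\\
&\le\int_{\sqrt{n^-}}^y\Big(r-\frac{n^-}r\Big)dr=\frac{n^-\varphi(\kappa)}2.
\end{aligned}$$

Thus $\mathrm{KL}(\mathbb Q\|\mathbb P)\le s-1-\log s$. We have $\mathbb E_{\mathbb Q}g=\mu$ and $\mathbb E_{\mathbb Q}\chi\ge y$, so induction gives $\mathbb E_{\mathbb Q}W_k\ge z_k$. In particular, $\mathbb E_{\mathbb Q}W\ge\|z_N\|$. If $W$ is constant, the claim is immediate. Otherwise, apply Lemma E.1. □

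**Proof of Theorem 4.2(a).** We may assume $n_*>9$. Any controls for $\mathcal R_N$ cost no more in the reduced problem. By induction, their reduced path is at least $\sqrt{1-3/n_*}$ times their original path. Hence

$$\mathcal R_N^-\ge\sqrt{1-3/n_*}\,\mathcal R_N\ge(1-1/\sqrt{n_*})\,\mathcal R_N.$$

Using $V_k^{ij}\le(V_k^{ii}V_k^{jj})^{1/2}$ in (5), induction also gives $n_*V_k^{ii}\le(M_k^i)^2$. Therefore $\lambda_{\max}(V_N)\le\|M_N\|^2/n_*$. Since $(1+\log s)\sqrt{2/s}\le2$ for $s\ge1$, Lemma C.1 yields

$$\mathcal R_N(s-1-\log s)\ge(1-2/\sqrt{n_*})\,\mathcal R_N(s).$$

For $1<s<t$, the probability in Lemma E.2 exceeds $\delta$. It follows that $q(\delta)\ge(1-3/\sqrt{n_*})\mathcal R_N(s)$. Let $s\uparrow t$ and use Lemma C.1 again. □

### E.2 Recovering the Lost Dimensions

Let $B=1$. Absorb any initial noiseless steps into $\beta_0$, and normalize as in Appendix D. The next estimate is what makes the loss independent of $N$.

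**Lemma E.3.** *For every $\theta>0$, recursion (6) satisfies*

$$L:=\sum_{k<N}\log(1+\kappa_k)\le1+\log(1+2K_N).$$

*Proof.* Now $V_k=\sum_{j<k}\ell_j$, and (8) gives $v_k>V_k$. For $r\in I_k=[V_k,V_{k+1})$, put $\omega(r)=v_k+r-V_k$. Then $\omega(r)\ge r$, and direct integration gives

$$\int_{I_k}\frac{dr}\omega=\log(1+\kappa_k),\qquad\int_{I_k}\frac{dr}{\omega^2}=\epsilon_k,\qquad\int_{I_k}\frac{V_{k+1}-r}{\omega^2}\,dr=\varphi(\kappa_k).$$

Since $n_k\ge1$, it follows from (8) that

$$\int_0^{V_N}\frac{V_N-r}{\omega^2}\,dr=\sum_k\Big(\varphi(\kappa_k)+\ell_k\sum_{j<k}\epsilon_j\Big)\le2K_N.$$

Split $L=\int_0^{V_N}dr/\omega$ at $\alpha V_N$, where $0<\alpha<1$. Use Cauchy–Schwarz with weight $V_N-r$ on the first part, and $\omega\ge r$ on the second. This gives

$$L\le\sqrt{2K_N\log\frac1{1-\alpha}}+\log\frac1\alpha.$$

With $\alpha=1/(1+2K_N)$, the square root is at most $1$. □

**Lemma E.4.** *Put $\nu_k=n_k-n_k^-\le3$ and $\Delta=\sum_k\nu_k\kappa_k/(1+\kappa_k)$. Then $\Delta\le3L$. If $\Delta\le K_N$, then*

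$$\mathcal R_N^-(K_N-\Delta+3L)\ge\mathcal R_N(K_N-\Delta).$$

*Proof.* The first claim follows from $\kappa/(1+\kappa)\le\log(1+\kappa)$.

In the reduced problem, keep the inflations $\kappa_k$, which have no effect where $n_k^-=0$. Use the shifts $\sqrt{\ell_k}\,p_k$, where $p_k=(\lambda_k^2+\nu_k\epsilon_k)^{1/2}$, and call the resulting path $z$.

By (8), the vector $\big(p_k,(n_k^-\epsilon_k)^{1/2}\big)$ has norm $\lambda_{k+1}$. Also, $p_k\ge\lambda_k$ and $\ell_k\epsilon_k=\kappa_k^2/(1+\kappa_k)$. Cauchy–Schwarz in (3) therefore gives

$$\lambda_{k+1}z_{k+1}\ge\lambda_k(z_k+\beta_k)+\ell_k\lambda_k^2+\frac{\nu_k\kappa_k^2}{1+\kappa_k}+n_k^-\kappa_k.$$

On the other hand, (6) gives

$$\lambda_{k+1}m_{k+1}=\lambda_k(m_k+\beta_k)+\ell_k\lambda_k^2+n_k\kappa_k.$$

Subtracting and summing over $k$ shows that $\lambda_N(m_N-z_N)\le\Delta$. By (11),

$$\mathcal R_N(K_N-\Delta)\le\sqrt{m_N^2-2w_N\Delta}\le m_N-\Delta/\lambda_N\le z_N.$$

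Finally, the reduced controls cost

$$K_N+\sum_k\frac{\nu_k}2\Big(\log(1+\kappa_k)-\frac{\kappa_k}{1+\kappa_k}\Big)\le K_N+\frac{3L-\Delta}2\le K_N-\Delta+3L.\qquad\square$$

**Proof of Theorem 4.2(b).** Write $K=K_N$ and $\Lambda=1+\log(1+2K)$. The tangent line to $\log$ at $12$ gives $3\Lambda\le8+K/2$. By Lemmas E.3 and E.4,

$$K/2-8\le K-\Delta\le K.$$

Both $K$ and $\Delta$ are continuous in $\theta$, and $K$ takes every positive value. We can therefore choose $\theta$ with $K-\Delta=t$. Then $K\le2t+16$ and $u:=t+3\Lambda\le2t+16$. Lemma E.4 gives $\mathcal R_N^-(u)\ge\mathcal R_N(t)$.

Let $s>1$ solve $s-1-\log s=u$. Since $\log s\le s/2$, we have $s\le2u+2\le4t+34$. Lemma E.2 now yields

$$\mathbb P\big(\|E_N\|\ge\mathcal R_N(t)\big)\ge e^{-s}=\frac{e^{-t}}{e^4(1+2K)^3s}\ge\frac{\delta}{(11(t+9))^4}.\qquad\square$$

**Proof of Theorem 4.2(c).** Put $a=4\log(11(t+9))$. If $t\ge24$, then $a<t$. Part (b), applied at $t-a$, shows that $\mathbb P(\|E_N\|\ge\mathcal R_N(t-a))>\delta$. By Lemma C.1,

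$$q(\delta)\ge\mathcal R_N(t-a)\ge\mathcal R_N(t)-a\sqrt{2V_N/t}.$$

If $\log2\le t<24$, part (b) gives $\mathbb P(\|E_N\|\ge\mathcal R_N(t))\ge e^{-48}$. By the triangle and Cauchy–Schwarz inequalities, the folded error $\|E_N\|$ is a $\sqrt{V_N}$-Lipschitz function of the underlying standard Gaussian vector. Moreover, $\mathbb P(\|E_N\|\le q(\delta))\ge\frac12$. Gaussian concentration therefore gives $\mathcal R_N(t)-q(\delta)\le\sqrt{96V_N}$.

In both ranges, the gap is at most $C\sqrt{V_N}\log(2+t)/\sqrt t$ for a universal constant $C$. □
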